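# Knapsack Problem for Perishable Items with Steady Deliveries: Exact Worst Case of the Index-Knapsack Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we determine how far the index-knapsack heuristic of Jacko (2016) can fall short of optimality when perishable items are delivered in Poisson batches and the undiscounted long-run average revenue is maximized. For delivery rates constant in time, we show that the worst-case fraction of the optimal promotion gain earned by the heuristic equals the correlation gap of a static knapsack problem. The worst-case relative loss is exactly $1/2$ for arbitrary volumes, and exactly $e^{-m}m^m/m!\sim(2\pi m)^{-1/2}$ for unit volumes and capacity $m$. For unit volumes we further prove that no deterministic priority rule chosen independently of the instance improves even the constant $(2\pi)^{-1/2}$. Finally, again for unit volumes, we obtain the exact worst case under every periodic delivery calendar.

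**Keywords** knapsack problem · restless bandits · Whittle index · perishability · worst-case analysis · correlation gap

## 1 Introduction

The knapsack problem for perishable items asks which items to place, period after period, in a limited promotion space. Jacko (2016) derived the Whittle index of a perishable item and proposed the *index-knapsack* (IK) heuristic, which solves in every period a knapsack problem whose values are given by this index. In his experiments the heuristic loses on average less than 0.14% of the gain achievable by promotion. He left provable bounds and asymptotic optimality open, and he listed stock arrivals among the extensions to be studied.

We take these questions together. The items and the heuristic are unchanged, with no discounting, as in those experiments. New items are delivered in Poisson batches, and we call the deliveries *steady* if their rates are constant in time. Measuring the loss relative to the optimal long-run gain from promotion, we prove the following.

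- Under steady deliveries, for every capacity and every set of volumes, the worst-case loss of IK equals that of a one-period random knapsack problem. Over all capacities and volumes it is exactly $1/2$. It tends to zero, uniformly in all other parameters, as the volumes become small relative to the capacity (Theorem 1).
- For unit volumes, capacity $m$ and steady deliveries, the worst-case loss is exactly
$$\delta_m:=e^{-m}m^m/m!\sim(2\pi m)^{-1/2}.$$
Under periodic deliveries it has an explicit formula, which tends as $m\to\infty$ to the total variation distance between the delivery calendar and the uniform one (Theorem 2).
- For unit volumes and steady deliveries, every deterministic, time-invariant priority rule chosen independently of the instance has worst-case loss at least $\delta_m-O(m^{-2/3})$ (Theorem 3). To first order, therefore, no other index of this kind improves the heuristic.

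All our examples compare a heuristic with an admissible policy, so the losses they exhibit are not due to a weak relaxation.

The model is formulated in Section 2. Section 3 discusses two related problems and the earlier work on them. In Section 4 we bound the optimum and decompose the gain of a policy. The worst case of IK is determined in Section 5, and other indices are treated in Section 6. Three of the proofs are deferred to the appendices.

## 2 Knapsack Problem for Perishable Items with Deliveries

### 2.1 Items and Deliveries

There is a knapsack of integer capacity $W$ and a finite set $\mathcal K$ of products. An item of product $k$ has integer volume $1\le W_k\le W$ and finite lifetime $T_k$. It is in state $t$ when $t$ periods of its lifetime remain.

In each period an item in stock stays unsold with probability $p_k$ if promoted and $q_k$ otherwise, independently of the other items, where $0<p_k<q_k\le1$. A sale yields $R_k>0$. An item still unsold after state 1 perishes and yields $\alpha_kR_k$, where $\alpha_k<1$. We write $c_k:=R_k(1-\alpha_k)$.

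The store starts empty. At each epoch $s=0,1,\dots$ it receives a Poisson number of items of product $k$, with mean $\lambda_k\sigma_s$, independently across products and epochs. Here $\lambda_k>0$, and the *calendar* $\sigma$ is a nonnegative sequence with period $P$ and mean 1. Deliveries are steady if $\sigma\equiv1$.

After each delivery, a policy promotes a set of items in stock of total volume at most $W$. Policies may be randomized and must be non-anticipative.

### 2.2 Index-Knapsack Heuristic

We drop the subscript $k$ when discussing a single product. Let $h_t:=1+p+\dots+p^{t-1}$, with $h_0:=0$, and define
$$w_t:=h_t-qh_{t-1}=1-(q-p)h_{t-1}=p^{t-1}+(1-q)h_{t-1},\tag{1}$$
$$v_t:=\frac{c(q-p)p^{t-1}}{w_t},\qquad g_t:=c(q-p)q^{t-1}.\tag{2}$$
The number $v_t$ is the volume of the item times its undiscounted index (Jacko, 2016, Proposition 3(i)). By the last expression in (1), $v_1\ge\dots\ge v_T>0$. We set $v_{T+1}:=0$.

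At every epoch, IK promotes a feasible set of items with the largest sum of the values $v_t$. Our results hold for every tie-breaking rule.

### 2.3 Performance Measure

Let $D^\pi$ be the lower limit of the expected average revenue of policy $\pi$, and let $D^{\rm MAX}:=\sup_\pi D^\pi$. Let MIN be the policy that never promotes. The *gain* of $\pi$ is $G^\pi:=D^\pi-D^{\rm MIN}$. We use the adjusted relative suboptimality gap of Jacko (2016),
$$\operatorname{arsg}(\pi):=1-G^\pi/G^{\rm MAX}.$$

An item in state $t$ that is never promoted again has expected revenue $R-cq^t$. Promoting it in the current period raises this by $g_t$. By telescoping, the expected extra revenue from an item under any policy is the expected sum of $g_t$ over its promotions. Lifetimes are bounded, so boundary effects vanish and
$$G^\pi=\liminf_{S\to\infty}\frac1S\,\mathbb E\sum_{s<S}\ \sum_{\text{items promoted at }s}g_{k,t}.\tag{3}$$

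## 3 Related Problems

### 3.1 Random Knapsack Problem

A *static instance* is a finite list of objects $j$ with volumes $W_j$, values $v_j>0$ and rates $z_j\ge0$. Let $\operatorname{Poi}(\boldsymbol z)$ be the random collection containing independent Poisson numbers of copies of these objects, with means $z_j$. Let $\operatorname{KP}(\omega)$ be the optimal knapsack value of a collection $\omega$, and let
$$\mathcal Q:=\operatorname{conv}\Big\{\boldsymbol n\ge0\text{ integer}:\sum_jW_jn_j\le W\Big\}.$$
For a nonempty set of volumes $\mathcal V\subseteq\{1,\dots,W\}$, define
$$\gamma(W,\mathcal V):=\inf\frac{\mathbb E\operatorname{KP}(\operatorname{Poi}(\boldsymbol z))}{\boldsymbol v\cdot\boldsymbol z},\tag{4}$$
where the infimum is over static instances with volumes in $\mathcal V$ and $0\ne\boldsymbol z\in\mathcal Q$.

This is a Poisson version of the *correlation gap* (Agrawal et al, 2012; Chekuri et al, 2014). For a cardinality constraint, the constant $1-\delta_m$ appears in Yan (2011).

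For a knapsack constraint, Goemans and Pan (2026, Theorem 1.2) proved the following. If $\boldsymbol x$ lies in the convex hull of the feasible 0-1 vectors, and objects $i$ are present independently with probabilities $x_i$, then one can select a feasible set of present objects containing each $i$ with probability at least $x_i/2$. They also showed that $1/2$ is best possible.

**Proposition 1**

*(i) The infimum of $\gamma(W,\mathcal V)$ over all $W$ and $\mathcal V$ is $1/2$.*

*(ii) If $m$ is a positive integer and $\max\mathcal V\le W/m$, then $\gamma(W,\mathcal V)\ge(1-1/m)(1-\delta_m)$.*

Part (i) is the Poisson form of the theorem of Goemans and Pan, and part (ii) is routine. We claim neither as new, and prove both in Appendix A for completeness.

We will repeatedly use $\psi(x):=\mathbb E\min\{\operatorname{Poi}(x),m\}$. Since $\psi'(x)=\mathbb P\{\operatorname{Poi}(x)<m\}$, this function is increasing and concave. Also $\psi(0)=0$ and $\mathbb E(\operatorname{Poi}(m)-m)^+=m\delta_m$, so
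$$\psi(m)=(1-\delta_m)m,\qquad\psi(x)\ge(1-\delta_m)\min\{x,m\}.\tag{5}$$

### 3.2 Multi-armed Restless Bandit Problem

With unit volumes, IK is the index rule of Whittle (1988). Its asymptotic optimality is known under a global attractor condition, for a fixed population (Weber and Weiss, 1990) and with arrivals (Verloop, 2016). Gast et al (2020) obtain exponential rates for a fixed instance under further conditions. Without such conditions the rule can perform badly (Ghosh et al, 2022).

The closest model with deadlines and arrivals is that of Yu et al (2018), who prove asymptotic optimality in light traffic. Graczová and Jacko (2014) extend the index of perishable items to inventories. Factor-two guarantees are known for other policies, such as a modified Whittle index for certain restless bandits (Guha et al, 2010) and myopic policies for stochastic depletion problems (Chan and Farias, 2009). We know of no earlier worst-case guarantee for IK with unequal volumes.

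Expressing rewards through index values goes back to the prevailing charges of Weber (1992). Gupta et al (2019) use this idea to reduce non-restless problems to static combinatorial ones. Our Lemma 2 is in the same spirit, and $w_t$ is the marginal work of Niño-Mora (2002) per unit of volume. For restless items the reduction produces intervals of values in place of single values, and Lemma 3 is the step that handles them.

## 4 Relaxation and Decomposition

**Lemma 1** *For $1\le t\le T$ and every real $y$,*
$$\sum_{r\le t}q^{t-r}w_r=h_t,\tag{6}$$
$$g_t-y-(q-p)\sum_{r<t}q^{t-1-r}w_r(v_r-y)=w_t(v_t-y).\tag{7}$$

*Proof* The sum in (6) telescopes by (1). By (2) and (6), the sum in (7) equals $c(q^{t-1}-p^{t-1})-yh_{t-1}$. The left-hand side of (7) is therefore $c(q-p)p^{t-1}-yw_t$. □

### 4.1 Relaxation

We associate with the dynamic problem a *static counterpart*. It has one object for each pair $(k,r)$ with $1\le r\le T_k$. This object has volume $W_k$, value $v_{k,r}$ and rate
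$$b_{k,r}:=\lambda_kq_k^{T_k-r}w_{k,r}.$$

**Proposition 2** *For every calendar,*
$$G^{\rm MAX}\le{\rm LP}:=\max\{\boldsymbol v\cdot\boldsymbol z:\ 0\le\boldsymbol z\le\boldsymbol b,\ \boldsymbol z\in\mathcal Q\}.$$

*Proof* Fix a product and $y\ge0$. Put $\Phi_t:=\sum_{r\le t}q^{t-r}w_r(v_r-y)^+$, so that $\Phi_t=q\Phi_{t-1}+w_t(v_t-y)^+$. By (7),
$$\Phi_t\ge\max\{q\Phi_{t-1},\ g_t-y+p\Phi_{t-1}\}.$$
By induction on the state, the expected sum of $g_t-y$ over the promotions of an item is at most $\Phi_T$ under any policy.

Fix a policy and a multiple $S$ of $P$, and let $S':=S+\max_kT_k$. Consider the items of product $k$ delivered before epoch $S$. Let $S'x_k$ be their expected number of promotions and $S'G_k$ their expected gain. Then
$$G_k\le yx_k+\sum_rb_{k,r}(v_{k,r}-y)^+\qquad\text{for all }y\ge0.\tag{8}$$
Put $z_{k,r}:=\min\{b_{k,r},(x_k-\sum_{j<r}b_{k,j})^+\}$. Take $y=v_{k,r}$ for the first $r$ with $z_{k,r}<b_{k,r}$, or $y=0$ if there is none. Then (8) reads $G_k\le\sum_rv_{k,r}z_{k,r}$.

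The vector $(x_k)$ is the mean of a random feasible packing, namely the one formed by these items at a uniformly chosen epoch before $S'$. Relabel each item of product $k$ in it as $(k,r)$ with probability $z_{k,r}/x_k$, and discard it with the remaining probability. This shows $\boldsymbol z\in\mathcal Q$. Hence $\sum_kG_k\le{\rm LP}$, and we let $S\to\infty$. □

### 4.2 Decomposition of the Gain

We realize the demand for an item as follows. In each of its states, a *regular buyer* comes with probability $1-q$ and an *impulse buyer* comes with probability $1-p/q$, all independently. An item in stock is sold if a regular buyer comes, or if it is promoted and an impulse buyer comes. Buyers are generated for the whole lifetime, even after a sale.

Call the item *pending* in state $t$ if no regular buyer came in the earlier states $T,\dots,t+1$. Every item in stock is pending. A pending item that is not in stock has been sold to an impulse buyer.

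Let $t'>t$ be the most recent earlier state in which an impulse buyer came, with $t':=T+1$ if there is none. Put $u_t:=v_{t'}\le v_t$. Neither $u_t$ nor the property of being pending depends on the policy.

**Lemma 2** *In each state $t$, credit an item with $v_t$ if it is promoted, with $v_t-u_t$ if it is pending but already sold, and with nothing otherwise. Under any policy, its expected total credit equals its expected gain.*

*Proof* Condition on a promotion in state $t$. With probability $q-p$, an impulse buyer comes in that state and no regular buyer does. All credits of the second kind arise from such an event, and at most one such event occurs for each item.

Given this event, for $j<t$,
$$v_j-u_j=\sum_{r=j}^{t-1}(v_r-v_{r+1})\,\mathbf 1\{\text{no impulse buyer in states }j+1,\dots,r\}.$$
The item is pending in state $j$ and the indicator equals one with probability $q^{t-1-r}p^{r-j}$. The expected later credit is thus
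$$C_t=\sum_{r<t}(v_r-v_{r+1})q^{t-1-r}h_r=\sum_{r<t}q^{t-1-r}w_r(v_r-v_t),$$
where the second equality follows from (6) by summation by parts. The promotion accounts for expected credit $v_t+(q-p)C_t$. By (7) with $y=v_t$, this equals $g_t$. □

## 5 Worst Case of the Index-Knapsack Heuristic

**Theorem 1 (Steady Deliveries)** *Under steady deliveries, the supremum of $\operatorname{arsg}({\rm IK})$ over instances with capacity $W$ and volumes in $\mathcal V$ equals $1-\gamma(W,\mathcal V)$. In particular, under steady deliveries:*

*(i) $\operatorname{arsg}({\rm IK})\le1/2$ in every instance, and no smaller constant is valid;*

*(ii) if $m$ is a positive integer and all volumes are at most $W/m$, then $\operatorname{arsg}({\rm IK})\le\delta_m+1/m$.*

We prove the guarantee in Section 5.1 and construct the matching instances in Section 5.2.

### 5.1 Reduction to the Static Counterpart

A *marked object* is a triple $(k,u,v)$ with $0\le u\le v$. It has volume $W_k$ and value $v$, and it *covers* the levels $y\in[u,v)$. For a finite collection $\omega$ of marked objects, define
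$$F(\omega):=\min_{\mathcal D\subseteq\omega}\Big\{\operatorname{KP}(\omega\setminus\mathcal D)+\sum_{(k,u,v)\in\mathcal D}(v-u)\Big\}.$$

Let $\omega_s$ consist of the items pending at epoch $s$, marked $(k,u_t,v_t)$. Taking $\mathcal D$ to be those already sold, we obtain
$$\text{credit of IK in period }s\ \ge\ F(\omega_s).\tag{9}$$
The right-hand side does not depend on earlier decisions. The next lemma shows that its mean cannot increase when the covered intervals are reassembled into intervals starting at zero.

**Lemma 3** *Let $\mu$ and $\mu'$ be finitely supported rate vectors on marked objects, with $\mu'$ supported on objects having $u=0$. Suppose that, for every $k$ and $y$, the objects of product $k$ covering $y$ have the same total rate $L_k(y)$ under both. Then*
$$\mathbb EF(\operatorname{Poi}(\mu))\ge\mathbb E\operatorname{KP}(\operatorname{Poi}(\mu')).$$

*Proof* Fix $\omega$ and $k$. Define $H_k(y)$ like $F(\omega)$, but with one extra object of volume $W_k$ and value $y\ge0$ that cannot be put in $\mathcal D$. As a minimum of nondecreasing 1-Lipschitz functions, $H_k$ is nondecreasing and 1-Lipschitz. Also $H_k(0)=F(\omega)$.

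For $x=(k,u,v)$, distinguishing whether $x\in\mathcal D$ gives
$$\Delta_x(\omega):=F(\omega+x)-F(\omega)=\min\{v-u,\ H_k(v)-H_k(0)\}\ge H_k(v)-H_k(u),$$
with equality if $u=0$. Consequently, for every $\omega$,
$$\sum_x\mu_x\Delta_x(\omega)\ \ge\ \sum_k\int_0^\infty H_k'(y)L_k(y)\,dy\ =\ \sum_x\mu'_x\Delta_x(\omega).$$

Let $\mu^\theta:=\theta\mu+(1-\theta)\mu'$. The function $F$ is bounded by $W$ times the largest value, so we may differentiate the Poisson probabilities term by term:
$$\frac{d}{d\theta}\,\mathbb EF(\operatorname{Poi}(\mu^\theta))=\mathbb E\sum_x(\mu_x-\mu'_x)\,\Delta_x(\operatorname{Poi}(\mu^\theta))\ge0.$$
Finally, $F=\operatorname{KP}$ on collections in which every $u$ is zero, because deleting an object lowers $\operatorname{KP}$ by at most its value. □

**Proposition 3** *Under steady deliveries, $G^{\rm IK}\ge\mathbb E\operatorname{KP}(\operatorname{Poi}(\boldsymbol b))$.*

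*Proof* Let $s\ge\max_kT_k$. The collection $\omega_s$ arises from the deliveries by independent thinning and marking, so it is Poisson.

Fix a product and a level $y\in[v_{r+1},v_r)$. A pending item in state $t$ covers $y$ exactly when $t\le r$ and no impulse buyer came in states $t+1,\dots,r$. For $t\le r$, an item is therefore pending in state $t$ and covers $y$ with probability $q^{T-r}p^{r-t}$. Summing over $t$ and using (6), the total rate covering $y$ is
$$\lambda_kq^{T-r}h_r=\sum_{j\le r}b_{k,j}=\sum_{j:\,v_{k,j}>y}b_{k,j}.\tag{10}$$
Levels $y\ge v_1$ are not covered.

Lemma 3 thus applies with the objects $(k,0,v_{k,j})$ at rates $b_{k,j}$. The claim follows from (9) and Lemma 2. □

### 5.2 Worst-Case Instances

The index of an item that sells almost surely when promoted can be negligible until its last period. If cheap items are always available, IK then postpones the valuable ones and treats each delivery as a separate knapsack problem. A better policy repacks them over many periods.

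**Proposition 4** *Fix a calendar, a static instance with $0\ne\boldsymbol z\in\mathcal Q$, and $\zeta>0$. There is a dynamic instance with the same capacity, using only the given volumes, in which*
$$G^{\rm MAX}\ge\boldsymbol v\cdot\boldsymbol z-\zeta,\qquad G^{\rm IK}\le\frac1P\sum_{s<P}\mathbb E\operatorname{KP}(\operatorname{Poi}(\sigma_s\boldsymbol z))+\zeta.$$

*Proof* Discard the objects with $z_j=0$, and let $\bar v:=\max_jv_j$. All salvage values will be zero. Let $N$ be a multiple of $P$, and introduce the following products.

- For each $j$ there is a *main* product with volume $W_j$, revenue $v_j$, delivery rate $z_j$ and lifetime $T=2N$. All main products have $q=1-\eta$ and the same $p<\min\{q,\varepsilon\eta/\bar v\}$.
- There is one *filler* product with volume $\min_jW_j$, revenue $2\varepsilon$, delivery rate $\Lambda$ and lifetime $P$. It stays unsold with probability $1/2$ if promoted and 1 otherwise.

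By (1) and (2), a filler has value and gain $\varepsilon$ in every state. A main item in a state $t\ge2$ has value at most $\bar vp/\eta<\varepsilon$.

*Gain of IK.* Suppose that at least $W$ fillers are in stock. Then IK promotes no main item in a state $t\ge2$, since exchanging it for an unused filler would improve the packing. The main items in state 1 come from a single delivery, and each has gain at most its $v_j$. The gain in this period is therefore at most $W\varepsilon$ plus the static knapsack value of that delivery.

Fillers sell only when promoted. Hence at least $W$ are in stock whenever the last $P$ deliveries contained at least $W(P+1)$ of them. It follows that
$$G^{\rm IK}\le\frac1P\sum_{s<P}\mathbb E\operatorname{KP}(\operatorname{Poi}(\sigma_s\boldsymbol z))+W\varepsilon+W\bar v\,\mathbb P\{\operatorname{Poi}(\Lambda P)<W(P+1)\}.$$

*A better policy.* Divide time into blocks of $N$ epochs. At the start of a block, draw for its epochs $N$ independent feasible packings with mean $\boldsymbol z$. Together they reserve some number $S_j$ of places for product $j$. Assign to these places as many as possible of the items delivered in the previous block, one place each and without regard to sales. Promote each assigned item at its place if it is still in stock.

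An item assigned for state $t$ has expected gain $q^{T-t}g_t=v_j(q-p)q^{T-1}$. Thus
$$G^{\rm MAX}\ge(q-p)q^{2N-1}\sum_jv_j\,\frac{\mathbb E\min\{\operatorname{Poi}(Nz_j),S_j\}}{N}.$$
By the law of large numbers in $L^1$, the last fraction tends to $z_j$ as $N\to\infty$. It remains to choose $N$ large, then $\eta$ and $\varepsilon$ small, then $p$ small and $\Lambda$ large. □

*Proof of Theorem 1* Let $\boldsymbol z$ attain LP. By Proposition 3, the monotonicity of KP, definition (4) and Proposition 2,
$$G^{\rm IK}\ge\mathbb E\operatorname{KP}(\operatorname{Poi}(\boldsymbol b))\ge\mathbb E\operatorname{KP}(\operatorname{Poi}(\boldsymbol z))\ge\gamma\,{\rm LP}\ge\gamma\,G^{\rm MAX}.$$
Proposition 4, applied to static instances approaching the infimum in (4), shows that $\gamma$ cannot be increased. Parts (i) and (ii) follow from Proposition 1. □

The knapsack step is essential for part (i). Take two products with $T=1$ and $q=1$. The first has volume 1, gain 2 and rate $\sqrt W$, and the second has volume $W$, gain $W$ and rate 1. The greedy index rule gains at most $2\sqrt W+We^{-\sqrt W}$, while $G^{\rm MAX}\ge(1-1/e)W$. Its worst-case gap is therefore 1.

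### 5.3 Periodic Deliveries

For unit volumes we can also measure the effect of uneven deliveries. The proof is in Appendix B.

**Theorem 2 (Unit Volumes)** *Fix a calendar $\sigma$. The supremum of $\operatorname{arsg}({\rm IK})$ over instances with unit volumes and capacity $m$ equals*
$$\delta(m,\sigma):=\frac1{mP}\sum_{s<P}\mathbb E(\operatorname{Poi}(m\sigma_s)-m)^+.$$
*This is $\delta_m$ for steady deliveries. In general it tends to $\frac1P\sum_{s<P}(\sigma_s-1)^+$ as $m\to\infty$.*

The limit is the total variation distance between $(\sigma_s/P)_{s<P}$ and the uniform distribution. Thus the worst-case gap vanishes with growing capacity if and only if deliveries are steady. With daily decisions, the limit is $2/7$ for equal deliveries on five weekdays and $6/7$ for one delivery per week.

## 6 Lower Bound for Other Indices

The instances of Section 5.2 suggest raising the index of items that are far from their deadlines. We now show that, for unit volumes, no such change improves the leading term of the worst case.

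A *fixed priority rule* is a strict total order on all pairs consisting of item parameters $(R,\alpha,p,q,T)$ and a state. It promotes the $m$ highest-ranked items in stock, or all of them if there are fewer. The order may depend on $m$, but not on time, on the product range or on the delivery rates. With unit volumes, the index-knapsack heuristic built from any positive index, with ties broken in a fixed order, is such a rule.

**Theorem 3 (First-Order Minimax Optimality)** *There is an absolute constant $C$ with the following property. For every $m$ and every fixed priority rule $\pi$, there is an instance with steady deliveries, capacity $m$, and two products of unit volume and lifetime at most 2, in which*
$$\operatorname{arsg}(\pi)\ge\delta_m-Cm^{-2/3}.$$
*Hence, for unit volumes and steady deliveries, the infimum over fixed priority rules of the worst-case gap is $(1+o(1))(2\pi m)^{-1/2}$, and IK attains it to first order.*

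The proof, in Appendix C, rests on a single ranking decision. A rule that prefers a fresh valuable item to a cheap one wastes space when valuable items are scarce. A rule with the opposite preference cannot absorb delivery fluctuations when valuable items just fill the knapsack on average.

## 7 Conclusion

Under steady Poisson deliveries and without discounting, the worst case of the index-knapsack heuristic is determined by the capacity and the volumes through a static knapsack problem. The heuristic earns at least half of the optimal gain, and it is asymptotically optimal as the items become small. For unit volumes, its worst-case rate of convergence cannot be improved by any fixed priority rule, even in the constant.

Our guarantees do not cover discounting or the original model with a single initial stock. Theorem 3 does not cover randomized indices or indices that use the delivery rates. We also leave open whether another index guarantees more than $1/2$ when large volumes are allowed.

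## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. Operations Research 60(1):150–162

Chan CW, Farias VF (2009) Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems. Mathematics of Operations Research 34(2):333–350

Chekuri C, Vondrák J, Zenklusen R (2014) Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM Journal on Computing 43(6):1831–1879

Gast N, Gaujal B, Yan C (2020) Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064

Ghosh A, Nagaraj D, Jain M, Tambe M (2022) Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112

Goemans MX, Pan Y (2026) A better-than-3 approximation algorithm for demand matching via knapsack intersection LP and contention resolution. arXiv:2609.17932

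Graczová D, Jacko P (2014) Generalized restless bandits and the knapsack problem for perishable inventories. Operations Research 62(3):696–711

Guha S, Munagala K, Shi P (2010) Approximation algorithms for restless bandit problems. Journal of the ACM 58(1), article 3

Gupta A, Jiang H, Scully Z, Singla S (2019) The Markovian price of information. In: Proceedings of IPCO

Jacko P (2016) Resource capacity allocation to stochastic dynamic competitors: Knapsack problem for perishable items and index-knapsack heuristic. Annals of Operations Research 241:83–107

Niño-Mora J (2002) Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach. Mathematical Programming 93(3):361–413

Verloop IM (2016) Asymptotically optimal priority policies for indexable and nonindexable restless bandits. Annals of Applied Probability 26(4):1947–1995

Weber R (1992) On the Gittins index for multiarmed bandits. Annals of Applied Probability 2(4):1024–1033

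Weber R, Weiss G (1990) On an index policy for restless bandits. Journal of Applied Probability 27(3):637–648

Whittle P (1988) Restless bandits: Activity allocation in a changing world. Journal of Applied Probability 25A:287–298

Yan Q (2011) Mechanism design via correlation gap. In: Proceedings of SODA

Yu Z, Xu Y, Tong L (2018) Deadline scheduling as restless bandits. IEEE Transactions on Automatic Control 63(8):2343–2358

## A Proof of Proposition 1

### A.1 The Theorem of Goemans and Pan

We first prove the statement quoted in Section 3.1. Scale the capacity to 1 and process the objects by nonincreasing volume. Accept a present object exactly when the volume accepted so far lies in the lower half of its distribution, randomizing ties so that this event has probability $1/2$. Object $i$ is then accepted with probability $x_i/2$.

To prove feasibility, fix an object of volume $w$ and let $\mathcal A$ be the set accepted before it. Call a set of earlier objects *blocked* if its volume exceeds $1-w$. It suffices to show that $\mathcal A$ is blocked with probability at most $1/2$.

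All earlier objects have volume at least $w$. Call one *huge* if its volume exceeds $1-w$, so that it fits with no other earlier object. We will choose weights $\varphi$, equal to 1 on huge objects, such that every feasible set of earlier objects weighs at most 1. Then $\mathbb E\varphi(\mathcal A)\le1/2$.

If $w>1/3$, give the other objects weight $1/2$. Blocked sets weigh at least 1, and Markov's inequality finishes this case.

Now let $w\le1/3$. Call an object *small* if its volume is less than $2w$ and at most $(1-w)/2$. Call a set *light* if it is empty or consists of one small object. Weigh the non-huge objects as follows.

- If $w\le1/5$, let the weight be the volume, and put $\kappa:=w$.
- If $w>1/5$, let the weight be $1/4$ for small objects and $1/2$ for the others, and put $\kappa:=1/4$. A feasible set with zero, one or two non-small objects has at most four, two or zero small ones, respectively.

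In both cases feasible sets weigh at most 1. Nonempty sets weigh at least $\kappa$, non-light sets at least $2\kappa$, and blocked sets at least $1-\kappa$.

Let $a$ be the probability that $\mathcal A$ contains a huge object, so $a\le1/2$. Let $b$ be the probability that $\mathcal A$ is blocked without containing one. Suppose for a contradiction that $b>1/2-a$. During the process, track three quantities:

- $\ell$, the probability that the accepted set is light;
- $d$, equal to $\ell$ plus the probability that it is empty;
- $b'$, the expected number of acceptances so far into non-light sets.

Both $\ell$ and $d$ are nonincreasing. At the end $b\le b'$, because a set built only by acceptances into light sets has at most one object or consists of two small ones.

Light sets have smaller volume than all others. Hence $b'=0$ and $d\le1$ when $\ell$ first becomes at most $1/2$, which must happen because $b>0$. Each later object $i$ raises $b'$ by $x_i(1/2-\ell)$ and lowers $d$ by at least $x_i\ell$. Since $\ell\ge d/2$, the sum $d+b'$ does not increase while $d>1/2$. At the end, therefore, $d\le\max\{1/2,1-b\}\le1/2+a$. This gives the contradiction
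$$\mathbb E\varphi(\mathcal A)\ge a+(1-\kappa)b+\kappa\big(2(1-a-b)-d\big)\ge a+(1-3\kappa)b+3\kappa(\tfrac12-a)>\tfrac12.\qquad\square$$

### A.2 Poisson Instances

(i) Given $\boldsymbol z\in\mathcal Q$, replace object $j$ by $N\ge W$ copies, each present with probability $z_j/N$. This vector lies in the convex hull of the feasible 0-1 vectors: draw a feasible packing with mean $\boldsymbol z$ and choose its copies uniformly. By Section A.1, the expected knapsack value is at least $\boldsymbol v\cdot\boldsymbol z/2$. Since KP is bounded, letting $N\to\infty$ gives $\gamma\ge1/2$.

Conversely, let $W=n^2$. Take one object with volume $W$, value 1 and rate $1-1/n$, and another with volume 1, value $1/n$ and rate $n$. Then $\boldsymbol z\in\mathcal Q$ and $\boldsymbol v\cdot\boldsymbol z=2-1/n$. The expected knapsack value is at most $\mathbb E\max\{1,\operatorname{Poi}(n)/n\}=1+\delta_n$. Let $n\to\infty$.

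(ii) Put $U:=W/m$. Let $M(y)$ be the total volume of the present objects whose value per unit of volume exceeds $y$. The fractional knapsack value is $\int_0^\infty\min\{M(y),W\}\,dy$. Greedy packing by this ratio either takes everything or fills at least $W-U$ before an object fails to fit. It therefore earns at least a fraction $1-1/m$ of the fractional value.

Replace the volume $W_j$ of each present object independently by $U$ with probability $W_j/U$, and by zero otherwise. This preserves the conditional mean of $M(y)$. Since $\mathbb EM(y)\le W$, Jensen's inequality and (5) give
$$\mathbb E\min\{M(y),W\}\ge U\psi(\mathbb EM(y)/U)\ge(1-\delta_m)\,\mathbb EM(y).$$
The claim follows because $\int_0^\infty\mathbb EM(y)\,dy=\boldsymbol v\cdot\boldsymbol z$. □

## B Proof of Theorem 2

Let $N_s(y)$ be the number of objects of $\omega_s$ covering $y$. With unit volumes, the expression minimized in $F(\omega_s)$ is the integral over $y\ge0$ of
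$$\min\{m,\ \#\{\text{objects outside }\mathcal D\text{ with }v>y\}\}+\#\{\text{objects in }\mathcal D\text{ covering }y\}.$$
This is at least $\min\{m,N_s(y)\}$ for every $\mathcal D$. Hence
$$F(\omega_s)\ge\int_0^\infty\min\{m,N_s(y)\}\,dy.$$

For $s\ge\max_kT_k$, the variable $N_s(y)$ is Poisson with mean $\sum_d\ell_d(y)\sigma_{s-d}$. Here $\ell_d(y)\ge0$ is the rate at which items of age $d$ would cover $y$ under steady deliveries. By (10),
$$\sum_d\ell_d(y)=L(y):=\sum_{k,r:\,v_{k,r}>y}b_{k,r}.$$

Put $\Psi(x):=\frac1P\sum_{s<P}\psi(x\sigma_s)$. This function is increasing and concave, with $\Psi(0)=0$ and $\Psi(m)=(1-\delta(m,\sigma))m$. For $L(y)>0$, apply Jensen's inequality to $\psi$ with weights $\ell_d(y)/L(y)$. The average of $\mathbb E\min\{m,N_s(y)\}$ over a cycle is then at least
$$\Psi(L(y))\ge(1-\delta(m,\sigma))\min\{L(y),m\}.$$
By (9) and Lemma 2,
$$G^{\rm IK}\ge(1-\delta(m,\sigma))\int_0^\infty\min\{L(y),m\}\,dy.$$

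Every $\boldsymbol z$ feasible for LP satisfies $\sum_{v_{k,r}>y}z_{k,r}\le\min\{L(y),m\}$. Integrating over $y$ shows that the last integral is at least ${\rm LP}\ge G^{\rm MAX}$. Thus $\operatorname{arsg}({\rm IK})\le\delta(m,\sigma)$.

For the converse, apply Proposition 4 to a single object of volume 1, value 1 and rate $m$. The limit of $\delta(m,\sigma)$ follows from the convergence $\operatorname{Poi}(m\sigma_s)/m\to\sigma_s$ in $L^1$. □

## C Proof of Theorem 3

By increasing $C$ we may assume that $m$ is large. Put
$$\eta:=m^{-1/3},\qquad\varepsilon:=8m^{-1/6},\qquad q:=1-\eta,\qquad p:=1/m.$$
The *main* product has these $p$ and $q$, revenue 1 and lifetime 2. Its gains are $g_1=q-p>\varepsilon$ and $g_2=qg_1$. Call a main item *fresh* in state 2 and *old* in state 1.

The *filler* has lifetime 1 and revenue $2\varepsilon$. It stays unsold with probability $1/2$ if promoted and 1 otherwise, so its gain is $\varepsilon$. Both salvage values are zero.

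For all delivery rates, $G^{\rm MAX}\le m$. By Stirling's formula, $\delta_m\le1/(2\sqrt m)$.

**Case 1: $\pi$ ranks fresh items above fillers.** Deliver main items at rate $\lambda:=m/2$ and fillers at rate $m$. Let $x_t(s)$ be the expected number of main items promoted in state $t$ at epoch $s$.

If a fresh item is left out, the knapsack is full of main items. The last two deliveries contain $\operatorname{Poi}(m)$ main items in total, so on average at most $m\delta_m$ fresh items are left out. Counting also the old items in stock, we get
$$x_2(s)\ge m/2-m\delta_m\ge m/4,\qquad x_1(s+1)\le\lambda q-g_1x_2(s).$$

The expected gain at epoch $s$ is at most $\varepsilon m+(g_1-\varepsilon)x_1(s)+(g_2-\varepsilon)x_2(s)$. Put $M:=\varepsilon m+(g_1-\varepsilon)\lambda q\le m$, and note that
$$(g_1-\varepsilon)g_1-(g_2-\varepsilon)=\varepsilon(1-g_1)-pg_1\ge\varepsilon\eta-p\ge7/\sqrt m.$$
Averaging over $s$ gives $G^\pi\le M-\frac74\sqrt m$.

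Now consider the policy that promotes old items first, then fillers, and never fresh items. By (5), its gain is
$$(g_1-\varepsilon)\psi(\lambda q)+\varepsilon\psi(\lambda q+m)\ge(1-\delta_m)M\ge M-\tfrac12\sqrt m.$$
Therefore $\operatorname{arsg}(\pi)\ge1/\sqrt m>\delta_m$.

**Case 2: $\pi$ ranks fillers above fresh items.** Deliver main items at rate $\lambda:=m/q$. Choose the filler rate so large that a delivery contains fewer than $m$ fillers with probability at most $1/m$. Outside this event, $\pi$ promotes no fresh item.

For $s\ge1$, the number $\Pi_s$ of pending old items is Poisson with mean $m$. Hence
$$G^\pi\le\varepsilon m+(g_1-\varepsilon)\psi(m)+1=g_1m-(g_1-\varepsilon)m\delta_m+1.\tag{11}$$

Let $n:=\lceil m^{1/3}\rceil$. Consider the policy that ignores fillers and promotes old items first and fresh items next. At every $n$-th epoch, called a *pause*, it promotes no fresh item.

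Let $Z_s$ be the space left after the old items are placed, and let $Y_s\le Z_s$ be the number of fresh items promoted. At least $\Pi_{s+1}-Y_s$ old items are in stock at the next epoch, so
$$Z_{s+1}\le(Y_s+m-\Pi_{s+1})^+\le(Z_s+m-\Pi_{s+1})^+.$$
The variable $\Pi_{s+1}$ depends only on the items delivered at epoch $s$, and is thus independent of $Z_s$. It follows that $\mathbb EZ_{s+1}^2\le\mathbb EZ_s^2+m$ at all epochs, and that $\mathbb EZ_{s+1}^2\le m$ if $s$ is a pause. After the first pause, therefore, $\mathbb EZ_s^2\le nm$ and $\mathbb EY_s\le\mathbb EZ_s\le\sqrt{nm}$.

The gain at epoch $s$ is $g_1[m-(Z_s-Y_s)-\eta Y_s]$. At a pause, $\mathbb E(Z_s-Y_s)\le\sqrt{nm}$. At any other epoch, $Z_s-Y_s=(Z_s-B_s)^+$, where the main delivery $B_s$ is Poisson with mean $\lambda\ge m$ and independent of $Z_s$. Using $(x-m)^+\le x^2/(4m)$,
$$\mathbb E(Z_s-B_s)^+\le\frac{\mathbb E(Z_s+\lambda-B_s)^2}{4m}\le\frac{nm+\lambda}{4m}\le n.$$
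Consequently
$$G^{\rm MAX}\ge g_1m-\sqrt{m/n}-n-\eta\sqrt{nm}=g_1m-O(m^{1/3}).$$

Since $g_1-\varepsilon=1-O(m^{-1/6})$, comparison with (11) gives $G^{\rm MAX}-G^\pi\ge m\delta_m-O(m^{1/3})$. As $G^{\rm MAX}\le m$, we obtain $\operatorname{arsg}(\pi)\ge\delta_m-O(m^{-2/3})$.

Together with Theorem 2, the two cases also give the last assertion of the theorem. □
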